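\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\burg}{D_{\ell\mathrm{d}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\q}{\bm{q}}
\newcommand{\e}{\bm{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Kernelizing Metric Learning using a Triangular Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning a Mahalanobis metric and learning a kernel matrix are closely related tasks. Jain, Kulis, Davis and Dhillon showed that under the LogDet divergence they are equivalent, with explicit formulas taking each optimum to the other. Their proof computes and matches two Lagrange duals. In this paper, we give a direct proof of a few lines. The LogDet loss is a sum of nonnegative terms, one for each row of the Cholesky factor of the metric, and in suitable coordinates $n$ data points constrain only the first $n$ rows. The only inequality needed for the equivalence is $\log t\le t-1$. We also prove the same authors' kernelization theorem for general convex losses, where the reduction takes one application of Jensen's inequality. This supplies a step missing from the original argument.
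\end{abstract}

\section{Introduction}
Nearest neighbor classification and clustering depend on a good notion of distance, and it is common to learn that distance from examples. A Mahalanobis distance on $\RR^d$ is specified by a $d\times d$ positive definite matrix $W$. When the data lie in the feature space of a kernel, this matrix is too large to write down, and one would rather learn an $n\times n$ kernel matrix over the $n$ training points. It is then necessary to know that the small problem determines the solution of the large one.

Jain, Kulis, Davis and Dhillon~\cite{jkdd} give two theorems of this kind. Their key theorem (Theorem~3.1) states that metric learning and kernel learning are equivalent under the LogDet divergence. Their Theorem~4.2 states that metric learning can be kernelized for a large class of losses $\tr f(W)$ with $f$ convex.

In this paper, we prove both theorems by asking for the cheapest metric that induces a \emph{given} kernel matrix. The constraints play no part in this question, so there are no multipliers to introduce. If the data span the first $n$ coordinates, the kernel matrix fixes the leading $n\times n$ block of $W$ and nothing else. For the LogDet loss, the best way to fill in the rest can be read off from the Cholesky factor of $W$.

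Later in the paper, we answer the same question for general convex losses. Finally, we record some special cases and variants, including slack variables and singular input kernels.

\section{Related Work}
The LogDet kernel learning problem is due to Kulis, Sustik and Dhillon~\cite{ksd}, and the metric learning problem to Davis et al.~\cite{itml}. The latter paper relates the two optima by induction on the iterates of Bregman's projection algorithm, and so relies on the convergence theory of that algorithm. The proof in~\cite{jkdd} derives the dual of a general Bregman problem, identifies the two duals through $\det(I+AB)=\det(I+BA)$, and recovers the primal solutions from strong duality and the Sherman--Morrison--Woodbury formula. Our proof uses none of these tools and needs no constraint qualification. For general losses, the argument in~\cite{jkdd} assumes that each eigenvector of the optimum lies in the span of the data or is orthogonal to it; we return to this point in Section~\ref{sec:loss}. Later versions of these results appear in~\cite{nips,jmlr}. Our numbering and our comments on proofs refer to~\cite{jkdd}, the only version we have checked line by line.

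Several other representer theorems work in orthonormal coordinates on the span of the data, as we do. Chatpatanasiri et al.~\cite{kpca} call this the KPCA trick. Their theorem, and the short proof of Morteza~\cite{morteza}, concern objectives that depend on the metric only through its values on the data. Spectral penalties are treated in~\cite{amp,mbr}, and Schatten norm constraints in~\cite{tatli}. Those penalties shrink the matrix toward zero, whereas the LogDet loss is centered at the identity and is not monotone in the eigenvalues. Li~\cite{li} studies exact reductions of a related kind from the viewpoint of metric geometry.

The matrix facts we use are classical, and we prove them in full. Writing the LogDet loss in terms of a triangular factor goes back to James and Stein~\cite{stein}. Lemma~\ref{lem:rows} is a Gaussian case of the chain rule for relative entropy, and the corresponding minimization with a prescribed block appears in the work of Finesso and Spreij on factor analysis~\cite[Section~4.1]{fs}. Lemma~\ref{lem:jensen} is a form of Peierls' inequality, with its usual proof (see~\cite{carlen}). Our contribution is the short route from these facts to the theorems of~\cite{jkdd}.

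\section{LogDet Metric and Kernel Learning via the Cholesky Factor}\label{sec:logdet}
In this section, we state the two LogDet problems, prove that they are equivalent, and recall how the equivalence extends the learned kernel to new points.

\subsection{The Metric and Kernel Learning Problems}
Let $X=[\phi(\x_1),\dots,\phi(\x_n)]\in\RR^{d\times n}$ hold the feature vectors of the data. As in the theorems of~\cite{jkdd}, the input kernel matrix $K_0=X^TX$ is taken to be invertible. For positive definite $p\times p$ matrices, the LogDet divergence is
\[
\burg(P,Q)=\tr(PQ^{-1})-\log\det(PQ^{-1})-p .
\]
It is $+\infty$ when $P$ is singular, so we optimize over positive definite matrices only.

A metric $W$ induces the kernel matrix $K=X^TWX$, and the squared distance between points $i$ and $j$ is $K_{ii}+K_{jj}-2K_{ij}$. Let $\mathcal C$ be the set of symmetric matrices $K$ for which this quantity is at most $u$ on a given set of similar pairs and at least $\ell$ on a given set of dissimilar pairs. The two problems are
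\begin{align}
\min_{W\succ0}\quad&\burg(W,I) &&\text{s.t.}\quad X^TWX\in\mathcal C,\label{eq:metric}\\
\min_{K\succ0}\quad&\burg(K,K_0) &&\text{s.t.}\quad K\in\mathcal C.\label{eq:kernel}
\end{align}

\subsection{Equivalence of the Problems}
\begin{theorem}[{\cite[Theorem~3.1]{jkdd}}]\label{thm:main}
If either of problems \eqref{eq:metric} and \eqref{eq:kernel} is feasible, then they have unique optimal solutions $W^*$ and $K^*$, their optimal values agree, and
\[
K^*=X^TW^*X,\qquad W^*=I+XMX^T,\qquad\text{where } M=K_0^{-1}(K^*-K_0)K_0^{-1}.
\]
\end{theorem}

The proof rests on one lemma.

\begin{lemma}\label{lem:rows}
Let $A$ be the leading $n\times n$ block of $W\succ0$. Then $\burg(W,I)\ge\burg(A,I)$, with equality if and only if $W=\diag(A,I)$.
\end{lemma}
\begin{proof}
Write $W=LL^T$ with $L$ lower triangular and $L_{ii}>0$. Since $\tr W=\sum_{i,j}L_{ij}^2$ and $\det W=\prod_iL_{ii}^2$,
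\begin{equation}\label{eq:rows}
\burg(W,I)=\sum_{i=1}^d\Big(L_{ii}^2-1-\log L_{ii}^2+\sum_{j<i}L_{ij}^2\Big).
\end{equation}
As $\log t<t-1$ for $t\neq1$, the $i$-th term is positive unless row $i$ of $L$ equals row $i$ of $I$, in which case it is zero. The leading block of $L$ is the Cholesky factor of $A$, so the first $n$ terms add up to $\burg(A,I)$. The others all vanish exactly when $W=\diag(A,I)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The statement does not depend on the choice of orthonormal basis of $\RR^d$. By Gram--Schmidt we may therefore assume that
\begin{equation}\label{eq:coords}
X=\begin{bmatrix}R\\0\end{bmatrix},\qquad K_0=R^TR,
\end{equation}
with $R$ upper triangular and $R_{ii}>0$. Fix $K\succ0$ and let $A=R^{-T}KR^{-1}$. The condition $X^TWX=K$ says precisely that the leading block of $W$ is $A$. Also, $KK_0^{-1}=R^TAR^{-T}$ is similar to $A$, so $\burg(A,I)=\burg(K,K_0)$. By Lemma~\ref{lem:rows},
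\begin{equation}\label{eq:fiber}
\min\{\burg(W,I):\ W\succ0,\ X^TWX=K\}=\burg(K,K_0),
\end{equation}
and the only minimizer is
\begin{equation}\label{eq:lift}
\diag(A,I)=I+XK_0^{-1}(K-K_0)K_0^{-1}X^T .
\end{equation}
The last identity follows from $K-K_0=R^T(A-I)R$ and $RK_0^{-1}R^T=I$. Now minimize \eqref{eq:fiber} over $K\in\mathcal C$. The two problems have the same value, and \eqref{eq:lift} is a bijection from the optimal solutions of \eqref{eq:kernel} to those of \eqref{eq:metric}, with inverse $W\mapsto X^TWX$. These are the stated formulas.

Existence and uniqueness, which~\cite{jkdd} takes as given, are routine. The sublevel sets of \eqref{eq:rows} are compact and $\mathcal C$ is closed, so feasibility gives an optimum. It is unique because $\mathcal C$ is convex and $-\log\det$ is strictly convex.
\end{proof}

The substitution used in~\cite{jkdd} now allows any prior metric.

\begin{corollary}[{\cite[Corollary~3.4]{jkdd}}]
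Let $W_0\succ0$, replace the objective of \eqref{eq:metric} by $\burg(W,W_0)$, and set $K_0=X^TW_0X$. Then Theorem~\ref{thm:main} holds with $W^*=W_0+W_0XMX^TW_0$.
\end{corollary}
\begin{proof}
Apply the theorem to $\widetilde X=W_0^{1/2}X$ and $\widetilde W=W_0^{-1/2}WW_0^{-1/2}$, for which $\widetilde X^T\widetilde W\widetilde X=X^TWX$ and $\burg(\widetilde W,I)=\burg(W,W_0)$.
\end{proof}

\subsection{Evaluating the Kernel at New Points}
Let $\kappa_0(\z_1,\z_2)=\phi(\z_1)^T\phi(\z_2)$ be the input kernel function. As observed in~\cite{jkdd}, the formula for $W^*$ gives
\[
\phi(\z_1)^TW^*\phi(\z_2)=\kappa_0(\z_1,\z_2)+\bm k_1^TM\bm k_2,\qquad
\bm k_i=[\kappa_0(\z_i,\x_1),\dots,\kappa_0(\z_i,\x_n)]^T .
\]
Thus $K^*$ and $\kappa_0$ determine the learned distance between any two points.

\section{Kernelization with General Convex Losses}\label{sec:loss}
For a symmetric matrix with eigendecomposition $W=\sum_j\lambda_j\bm u_j\bm u_j^T$, let $f(W)=\sum_jf(\lambda_j)\bm u_j\bm u_j^T$. Given symmetric $n\times n$ matrices $C_i$, consider
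\begin{equation}\label{eq:general}
\min_{W\succeq0}\quad\tr f(W)\qquad\text{s.t.}\quad\tr(WXC_iX^T)\le b_i,\quad1\le i\le m.
\end{equation}
Following~\cite{jkdd}, we assume that an optimum exists, and we charge $O(1)$ for a kernel evaluation and $O(n^3)$ for an $n\times n$ eigendecomposition.

\begin{definition}[{\cite[Definition~4.1]{jkdd}}]
Problem \eqref{eq:general} is \emph{kernelizable} if
\begin{itemize}
\item a representation of an optimum $W^*$ can be found in time $\mathrm{poly}(n,m)$ without forming the feature vectors, and
\item from this representation one can compute $\tr(W^*YCY^T)$ in time polynomial in $N$, for any $N$ points with feature matrix $Y$ and any $C\in\RR^{N\times N}$.
\end{itemize}
\end{definition}

The solver in~\cite{jkdd} is the ellipsoid method, and polynomial time has the meaning usual for that method. The problem is solved to any accuracy $\varepsilon$, with a logarithmic dependence on $1/\varepsilon$ and on the magnitudes of the data and the solution. We spell this out after the proof.

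\begin{theorem}[{\cite[Theorem~4.2]{jkdd}}]\label{thm:general}
Let $f:\RR\to\RR$ be convex and nonnegative, with $f(\eta)=0$ for some $\eta\ge0$, and suppose that a subgradient of $f$ can be computed in $O(1)$ time. If $K_0$ is invertible, then problem \eqref{eq:general} is kernelizable.
\end{theorem}

Again we compare $W$ with its leading block.

\begin{lemma}\label{lem:jensen}
If $f$ is convex and nonnegative, and $A$ is the leading $n\times n$ block of a symmetric matrix $W$, then $\tr f(A)\le\tr f(W)$.
\end{lemma}
\begin{proof}
For a unit vector $\q$, Jensen's inequality with weights $(\q^T\bm u_j)^2$ gives
\begin{equation}\label{eq:jensen}
f(\q^TW\q)\le\q^Tf(W)\q .
\end{equation}
Let $\q_1,\dots,\q_n$ be orthonormal eigenvectors of $A$, padded with zeros. Since $f(W)\succeq0$,
\[
\tr f(A)=\sum_{i=1}^nf(\q_i^TW\q_i)\le\sum_{i=1}^n\q_i^Tf(W)\q_i\le\tr f(W).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
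Use the coordinates \eqref{eq:coords}. The matrix $R$ is computed from $K_0$ alone, by Cholesky factorization. Consider the $n\times n$ problem
\begin{equation}\label{eq:reduced}
\min_{A\succeq0}\quad\tr f(A)\qquad\text{s.t.}\quad\tr(ARC_iR^T)\le b_i,\quad1\le i\le m.
\end{equation}
If $W$ is feasible for \eqref{eq:general}, its leading block is feasible for \eqref{eq:reduced}, and by Lemma~\ref{lem:jensen} it costs no more. Conversely, for any $A\succeq0$, the matrix
\begin{equation}\label{eq:lift2}
\diag(A,\eta I)=\eta I+XSX^T,\qquad S=R^{-1}(A-\eta I)R^{-T},
\end{equation}
is positive semidefinite and has the same cost and constraint values as $A$. Hence \eqref{eq:reduced} has an optimum, and \eqref{eq:lift2} turns it into an optimum $W^*$ of \eqref{eq:general}. The quantity
\[
\tr(W^*YCY^T)=\eta\tr(CY^TY)+\tr\big(C(X^TY)^TS(X^TY)\big)
\]
is computed from kernel values in $O(nN(n+N))$ time.

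It remains to solve \eqref{eq:reduced}. Let $A=\sum_ia_i\q_i\q_i^T$ be an eigendecomposition, and let $g_i$ be a subgradient of $f$ at $a_i$. By \eqref{eq:jensen}, every symmetric $n\times n$ matrix $B$ satisfies
\[
\tr f(B)\ge\sum_if(\q_i^TB\q_i)\ge\tr f(A)+\sum_ig_i\,\q_i^T(B-A)\q_i .
\]
So the objective is convex, with a subgradient $\sum_ig_i\q_i\q_i^T$ computable in $O(n^3)$ time. The ellipsoid method therefore solves \eqref{eq:reduced} in polynomial time.
\end{proof}

\paragraph{Running time.}
The last sentence is also the final step in~\cite{jkdd}; for completeness we give the standard details. We use the following guarantee~\cite[Section~2.2]{bubeck}. Suppose that a compact convex set in $\RR^p$ lies in a given ball of radius $r_2$ and contains a ball of radius $r_1$. Let $h$ be continuous and convex on this set with $|h|\le H$, and let $0<\delta\le H/2$. In $T=O(p^2\log(Hr_2/(\delta r_1)))$ steps, the ellipsoid method lists points of the set, one of which minimizes $h$ to within $\delta$. Each step takes $O(p^2)$ operations, a separation query and at most one subgradient query.

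Let $0<\varepsilon\le1$, and let $\rho\ge\max(1,\eta)$ be a given bound on the spectral norm of some optimum. We take the set $\{0\preceq A\preceq\rho I\}$, for which $r_2/r_1=\sqrt n$ and an eigendecomposition provides separation. Let $v(A)\ge0$ be the largest violation of a linear constraint of \eqref{eq:reduced}. Let $\beta\ge1$ bound the values and Lipschitz constants of $\tr f$ and $v$ on the set. Such a bound follows from the data and the subgradients of $f$ at $0$ and $\rho$. Put $h=\tr f+(2\beta/\varepsilon)v$. A point minimizing $h$ to within $\varepsilon$ satisfies $h\le\mathrm{OPT}+\varepsilon\le2\beta$, so its cost is at most $\mathrm{OPT}+\varepsilon$ and its violation is at most $\varepsilon$.

To find such a point, take $\delta=\varepsilon/2$ and keep the best point listed. If only subgradients of $f$ are available, go through the list and replace the current point by a minimizer of $h$ on the segment to the next point, found to within $\varepsilon/(2T)$ in value by bisection on the sign of the slope. The total time is $\mathrm{poly}(n,m,\log(\beta\rho/\varepsilon))$, whatever the value of $d$.

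\paragraph{The role of convexity.}
The proof of Lemma~4.3 in~\cite{jkdd} obtains the form $\eta I+XSX^T$ by placing each eigenvector of $W$ inside the span of the data or orthogonal to it, without appealing to convexity. This step needs an argument. Take $X=\e_1\in\RR^2$, the constraint $W_{11}=2$, and the nonconvex loss $f(t)=(t-1)^2(t-3)^2$ with $\eta=1$. The matrix $\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$ costs $0$, while the only feasible matrix of the stated form, $\diag(2,1)$, costs $1$. Lemma~\ref{lem:jensen} rules out such behavior for convex $f$.

\section{Special Cases and Variants}
We briefly apply the two reductions to other formulations considered in~\cite{jkdd}.

\subsection{von Neumann and Squared Frobenius Divergences}
The passage from \eqref{eq:general} to \eqref{eq:reduced} uses $f$ only on $[0,\infty)$. It thus covers the von Neumann divergence to the identity, where $f(t)=t\log t-t+1$ and $\eta=1$. It also covers the squared Frobenius divergence to $\eta I$, where $f(t)=\frac12(t-\eta)^2$. In both cases the kernelized problem is the original one with $X$ replaced by $R$.

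\subsection{Slack Variables and SDPs}
Both reductions hold $X^TWX$ fixed. They remain valid if we add any objective terms or constraints that depend only on this matrix and on auxiliary variables, such as slacks. In particular, taking $f=0$ and $\eta=0$, the semidefinite program with objective $\tr(WXC_0X^T)$ and the constraints of \eqref{eq:general} reduces to an $n\times n$ semidefinite program, with no added regularizer.

\subsection{Singular Input Kernels}
Suppose that $X$ has rank $r<n$. Following~\cite{ksd}, define $\burg(K,K_0)$ by restricting both matrices to their common range, and let it be $+\infty$ if their ranges differ. Now \eqref{eq:coords} holds with an $r\times n$ matrix $R$ of rank $r$. The matrices $K\succeq0$ of finite cost are exactly the matrices $R^TAR$ with $A\succ0$.

If the columns of $V$ form an orthonormal basis of the range of $K_0$, then $RV$ is invertible, and the two restrictions are $(RV)^TA(RV)$ and $(RV)^T(RV)$. Hence $\burg(K,K_0)=\burg(A,I)$ as before. The pseudo-inverse satisfies $RK_0^+R^T=I$, so Theorem~\ref{thm:main} and its proof carry over, with \eqref{eq:kernel} posed over $K\succeq0$ and with $K_0^+$ in place of $K_0^{-1}$.

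\section{Conclusions}
In this paper, we have given short proofs of the two kernelization theorems of~\cite{jkdd}. The data see one block of the metric, and a cheapest completion of that block pads it with a multiple of the identity. For the LogDet divergence this is visible row by row in the Cholesky factor, and for general convex losses it follows from Jensen's inequality. Since neither reduction looks at the constraints, both can be reused unchanged with other forms of supervision on the training points.

\end{document}
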